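# Rigidity and Optimal Stopping Times for Learners That Replace Their Own Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reciprocal learner alternates between fitting a model and editing its training sample. Suppose the editing map is $L$-Lipschitz in the 1-Wasserstein distance and changes $m$ of $n$ points. Known bounds on the generalization gap after $T$ iterations then contain the term $(1+L+\dots+L^{T-1})\,m/n$. We determine how far this term can be improved. It is attained exactly when $m$ only counts the changes observed in the first iteration. If instead the learner replaces at most $m\le n/5$ points of every sample, and the data space is convex of dimension at least two, the geometric sum can be replaced by $50(L-1)T$. In particular, such a learner with $L\le1$ never changes its sample. The obstruction is topological. For $1<L\le2$ and $m\ge2$, we construct learners that attain the new bound up to a logarithm. For $m=1$ we find the exact rate: the optimal stopping time has order $n\log n/(L-1)+n/(L-1)^2$.

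**Keywords:** Reciprocal Learning, Lower Bounds, Stopping Rules, Wasserstein Distance, Configuration Spaces

## 1 Introduction

A century after Banach's contraction principle, a small Lipschitz constant is still the usual way to control a feedback loop. It plays this role in performative prediction, where a model changes its population (Perdomo et al., 2020), and in reciprocal learning, where a model changes its sample (Rodemann et al., 2024).

Rodemann and Bailie (2025) derive generalization guarantees from it. If sample adaptation is $L$-Lipschitz in $W_p$, the first iteration changes $m$ of $n$ points, and the data space has diameter $D$, their Reciprocal Distortion Bound reads

$$W_p(\hat{\mathbb P}_0,\hat{\mathbb P}_T)\le S_T(L)\,(m/n)^{1/p}D,\qquad S_T(L)=\sum_{t<T}L^t. \tag{1}$$

Their data-independent stopping rules rest on (1). For fixed $L>1$, it certifies only $O(\log n)$ iterations. It is therefore natural to regularize a learner until $L$ is close to one or below it.

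Consider a learner that revises a few suspicious labels in each round. It has to single out a few members of an unordered sample. On a line, sorting does this continuously. In the plane, two points can trade places without meeting, so somewhere along the way the learner has to change its choice. This article shows that such changes of choice limit how fast the learner can move its sample, and that the limit is proportional to $L-1$.

## 2 Outline

Take $p=1$. A learner that replaces $m$ points per iteration trivially moves its sample by at most $mD/n$ per iteration. We call this the *counting bound*. Neither it nor (1) excludes a learner with $L=1$ moving at that speed.

Our main result, Theorem 2, lowers the speed limit to $50(L-1)mD/n$. Its proof has two parts. A theorem of Borsuk–Ulam type shows that a learner with a small budget cannot remove points from crowded locations. A variational argument then moves untouched points onto the locations from which the learner removes data. The learner can respond to this motion only at rate $L-1$, because copying the moved points to its output already uses a Lipschitz constant of one.

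Theorems 4 and 5 give lower bounds from i.i.d. initial samples. Sections 3 and 4 review related work and fix the setting. Section 5 states the results, Section 6 turns them into stopping rules, and Section 7 lists what remains open. Appendix A contains the proofs.

## 3 Related Work

The closest results are (1) and its counterpart for performative prediction (Rodemann et al., 2026, Lemma 3.5). The latter keeps the geometric factor even though its $m$ bounds every observed iteration. We know of no earlier lower bounds for either result, and of no upper bound that vanishes as $L\downarrow1$.

The non-greedy learners of Rodemann et al. (2024) add one point and remove one point per iteration. Their convergence analysis treats the removal in expectation, so its output need not be an $n$-point sample. Our theorems concern maps between actual samples and do not contradict that analysis.

### 3.1 Connections to the Topology of Unordered Point Sets

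It is well known that one cannot choose continuously from an unordered configuration. Dym et al. (2024) develop the consequences for canonicalization in machine learning, and Chen et al. (2020) study continuously adding a point. Akofor and Kovalev (2021, Lemmas 3.1–3.2) bound the displacement of a Lipschitz retraction of finite sets by a multiple of the smallest gap in the set. That estimate resembles our Lemma 9(i).

Our one deep input is the following theorem. It was used to equipartition convex bodies, and it builds on work of Vassiliev (1988) and Karasev et al. (2014).

**Equalization theorem** (Blagojević and Ziegler, 2014, Theorem 1.2, planar case). *Let $q$ be a prime power. Every continuous, permutation-equivariant map from the $q$-tuples of distinct points of $\mathbb R^2$ to $\mathbb R^q$ takes a value whose coordinates are all equal.*

We also use the standard derivation of variational inequalities from Brouwer's theorem (Hartman and Stampacchia, 1966). Our constructions use the extension formula of McShane (1934).

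## 4 Reciprocal Learning with a Replacement Budget

Let $\mathcal Z\subset\mathbb R^d$, $d\ge2$, be compact and convex, with nonempty interior and diameter $D$. This covers real-valued and soft labels. Write $\mathcal P_n$ for the empirical distributions of $n$ points of $\mathcal Z$.

The initial sample $\hat{\mathbb P}_0\in\mathcal P_n$ is i.i.d. from $\mathbb P$. The learner picks $\hat\theta_t$ to minimize the risk $\mathscr R(\hat{\mathbb P}_t,\theta)=\int\ell(\theta,z)\,d\hat{\mathbb P}_t$ and sets $\hat{\mathbb P}_{t+1}=\Phi(\hat{\mathbb P}_t)$. Here $\Phi(P)=f_s(\hat\theta(P),P)$ for a sample adaptation function $f_s$. Since $f_s$ sees the sample, any map $\Phi$ can arise in this way. The *generalization gap* is $\mathscr R(\mathbb P,\hat\theta_T)-\mathscr R(\hat{\mathbb P}_T,\hat\theta_T)$, and the *excess risk* is $\mathscr R(\mathbb P,\hat\theta_T)-\inf_\theta\mathscr R(\mathbb P,\theta)$.

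**Condition 1 (Lipschitz Adaptation).** $W_p(\Phi P,\Phi Q)\le L\,W_p(P,Q)$ for all $P,Q\in\mathcal P_n$, where $1\le p<\infty$.

**Condition 2 (Replacement Budget).** For every $P\in\mathcal P_n$, the sample $\Phi P$ lies in $\mathcal P_n$ and shares at least $n-m$ points with $P$, counted with multiplicity.

Condition 1 is that of Rodemann and Bailie, restricted to $\mathcal P_n$. The learners we construct are Lipschitz on all probability measures, so they satisfy the original condition as well.

To use (1) before seeing the data, one needs an $m$ that bounds the first iteration for every initial sample. For a non-greedy learner, which only replaces points, this is exactly Condition 2. It suffices that the budget hold almost surely under one law of full support, because the samples on which a continuous $\Phi$ meets the budget form a closed set.

## 5 How Fast Can a Learner Move Its Own Sample?

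Without Condition 2, there is nothing to improve.

**Proposition 1 (The Geometric Bound Is Attained).** *Let $p=1$, $L\ge0$ and $1\le m\le n$. There are a law, a loss that is 1-Lipschitz in the data, and an $L$-Lipschitz non-greedy learner with the following properties. Its first iteration almost surely changes $m$ points. For every $T$, both $W_1(\hat{\mathbb P}_0,\hat{\mathbb P}_T)$ and the generalization gap equal $D\min\{1,S_T(L)\,m/n\}$.*

### 5.1 Rigidity

**Theorem 2 (Rigidity of Replacement).** *Under Conditions 1 and 2 with $m\le n/5$, we have $L\ge1$ and*

$$W_1(P,\Phi P)\le 50\,(L^p-1)^{1/p}\,\frac mn\,D\qquad\text{for all }P\in\mathcal P_n. \tag{2}$$

*Conversely, if $\mathcal Z=[0,1]^d$, $p\in[1,2]$ and $1\le L^p\le2$, then some such $\Phi$ moves some sample by at least $\frac14(L^p-1)^{1/p}\,m/n$.*

Thus $L=1$ forces $\Phi$ to be the identity. The theorems of Rodemann and Bailie that assume $L<1$ have no instances in this class.

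Two examples show that the other hypotheses are needed. On $\mathcal Z=[0,1]$, replacing the $m$ smallest points by the point $1$ is 1-Lipschitz and can move a sample by $m/n$. In any dimension, the greedy map $P\mapsto(nP+m\delta_z)/(n+m)$ is a contraction that adds $m$ points to each $n$-point sample. Appendix A.2 gives a version of (2) for hard binary labels.

**Corollary 3 (Anytime-Valid Bounds).** *Under Conditions 1 and 2 with $m\le n/5$, set*

$$B_T=W_1(\mathbb P,\hat{\mathbb P}_0)+\min\{1,\,50(L^p-1)^{1/p}\}\,\frac{mT}{n}\,D .$$

*The following hold for all $T$ simultaneously.*

1. *If $\ell$ is $L_\ell$-Lipschitz in the data, the generalization gap is at most $L_\ell B_T$.*
2. *If $\ell$ is $\gamma$-strongly convex on a closed convex parameter set and $\nabla_\theta\ell$ is $\kappa$-Lipschitz in the data, the excess risk is at most $\kappa^2B_T^2/(2\gamma)$.*

For $d\ge3$, we have $\mathbb E\,W_1(\mathbb P,\hat{\mathbb P}_0)\le C_dDn^{-1/d}$ (Fournier and Guillin, 2015, Theorem 1). By McDiarmid's inequality, adding $D\sqrt{\log(1/\delta)/(2n)}$ gives a bound that holds with probability $1-\delta$. Since (2) applies to each iteration separately, the corollary also covers random adaptation that meets both conditions pathwise.

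### 5.2 Matching Lower Bounds

Sharpness for one step does not show that a single learner can keep up this speed from a random sample. The next result shows that it can, up to a logarithm. From now on, $\mathcal Z=[0,1]^d$ and the last coordinate is the label.

**Theorem 4 (Lower Bound for Batches).** *Let $1<L\le2$ and $2\le m\le n/5$. There are a law, a loss, a deterministic learner and an integer*

$$H\le \frac{C}{L-1}\log\frac{n}{L-1},$$

*with $C$ absolute, such that the following hold. The loss has $L_\ell=2$ and $\kappa=\gamma=1$. The learner changes only labels and satisfies Conditions 1 and 2 for every $p$. With probability at least $1-1/n$, for all $T\ge2H$, the generalization gap is at least*

$$b_T=\min\Big\{\frac45,\ \frac{mT}{12\,nH}\Big\}$$

*and the excess risk is at least $b_T^2/2$.*

For single replacements we can determine the rate up to constants. Let $G(n,L,T)$ be the supremum of the expected generalization gap at iteration $T$. The supremum runs over all laws, all parameter spaces and losses with $L_\ell=1$, and all deterministic $\Phi$ satisfying Conditions 1 and 2 with $p=m=1$.

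**Theorem 5 (Exact Rate for Single Replacements).** *For $d\ge3$, $n\ge5$, $1<L\le2$ and all $T\ge0$,*

$$G(n,L,T)\asymp n^{-1/d}+\min\Big\{1,\frac{T}{nH_1}\Big\},\qquad H_1=\frac{\log n}{L-1}+\frac1{(L-1)^2},$$

*with constants depending only on $d$.*

Roughly, $H_1$ is the number of iterations needed to carry one typical point across $\mathcal Z$. The first term arises because a point can only separate from its nearest neighbor at the geometric rate $L$. The second is the cost of switching from one point to the next.

The term $n^{-1/d}$ is already needed when $\Phi$ is the identity, by the classical volume argument (Dudley, 1969). Hence the exponent $p/d$ stated by Rodemann and Bailie must be read as $1/d$ when $p>1$, as it is in Rodemann et al. (2026).

## 6 Example: Stopping Rules for Relabeling

Suppose a learner revises at most $m=10$ of $n=10^6$ soft labels per iteration, with $p=1$. We require that adaptation add at most $\tau L_\ell D$ to the bound on the gap, with $\tau=0.05$. The three bounds certify the following numbers of iterations.

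| Bound | Certified iterations | $L=1.01$ | $L=1.001$ | $L=1.0001$ |
|---|---|---|---|---|
| Geometric bound (1) | $\log_L\big(1+(L-1)\tau n/m\big)$ | 395 | 1,792 | 4,054 |
| Counting bound | $\tau n/m$ | 5,000 | 5,000 | 5,000 |
| Corollary 3 | $\tau n/\big(50m(L-1)\big)$ | 10,000 | 100,000 | 1,000,000 |

Fix a small tolerance and let $n$ be large. By Theorem 4, no rule based only on $(n,m,L)$ improves the order of the last row by more than a logarithmic factor when $m\ge2$. By Theorem 5, the best such rule for $m=1$ stops after $\Theta(nH_1)$ iterations. For fixed $L\in(1,2]$ this is $\Theta(n\log n)$, whereas (1) certifies $\Theta(\log n)$.

## 7 Discussion and Outlook

For learners that replace few points, $L-1$ measures how much the learner can do at all. Regularizing $L$ toward one improves the guarantee by making the learner idle. A useful learner with $L\le1$ has to change the sample size, use fractional weights, or be allowed to alter a constant fraction of some samples.

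Two gaps remain. For $m\ge2$, our multi-step bounds differ by a logarithm. For $p>1$, they also differ in their dependence on $L$, which is $(L^p-1)^{1/p}$ in the upper bound and $L-1$ in the lower bound. Our lower bounds are worst-case constructions, and particular algorithms may be safe for longer.

## References

E. Akofor and L. V. Kovalev (2021). Growth rate of Lipschitz constants for retractions between finite subset spaces. *Studia Math.*; arXiv:2005.13579.

P. V. M. Blagojević and G. M. Ziegler (2014). Convex equipartitions via equivariant obstruction theory. *Israel J. Math.* 200; arXiv:1202.5504.

L. Chen, N. Gadish and J. Lanier (2020). Adding a point to configurations in closed balls. *Proc. Amer. Math. Soc.* 148; arXiv:1809.06946.

R. M. Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

N. Dym, H. Lawrence and J. W. Siegel (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*; arXiv:2402.16077.

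N. Fournier and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

P. Hartman and G. Stampacchia (1966). On some non-linear elliptic differential-functional equations. *Acta Math.* 115.

R. Karasev, A. Hubard and B. Aronov (2014). Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata* 170.

E. J. McShane (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.

J. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt (2020). Performative prediction. *ICML*.

J. Rodemann and J. Bailie (2025). Generalization bounds and stopping rules for learning with adaptively selected data. arXiv:2505.07367.

J. Rodemann, U. Fischer-Abaigar, J. Bailie and K. Muandet (2026). Performative learning theory. *ICML*; arXiv:2602.04402.

J. Rodemann, C. Jansen and G. Schollmeyer (2024). Reciprocal learning. *NeurIPS*; arXiv:2408.06257.

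V. A. Vassiliev (1988). Braid group cohomologies and algorithm complexity. *Funct. Anal. Appl.* 22.

## Appendix A. Proofs

### A.1 Proof of Proposition 1 (The Geometric Bound Is Attained)

Take $z_0,z_1\in\mathcal Z$ at distance $D$. For $b\in[0,1]$, define $\Gamma(b)\in\mathcal P_n$ as follows. Start with $n$ points at $z_0$, move $\lfloor nb\rfloor$ of them to $z_1$, and move one more the fraction $nb-\lfloor nb\rfloor$ of the way. Then $W_1(\Gamma(b),\Gamma(b'))=D|b-b'|$, so

$$\Phi(P)=\Gamma\big(\min\{1,\ m/n+L\,W_1(P,\delta_{z_0})/D\}\big)$$

is $L$-Lipschitz. For $\mathbb P=\delta_{z_0}$, induction gives $\hat{\mathbb P}_T=\Gamma(\min\{1,S_T(L)m/n\})$. The loss $\theta^2-|z-z_0|$ has the stated gap. ∎

### A.2 Proof of Theorem 2 (Rigidity of Replacement)

Put $\varepsilon=(L^p-1)^{1/p}$. It suffices to prove (2) for $0<\varepsilon\le1$. For larger $\varepsilon$ it follows from the counting bound. If $L\le1$, Condition 1 holds with every constant above one. Then (2) makes $\Phi$ the identity, which forces $L=1$.

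We identify samples with counting measures $\mu$ of mass $n$. Let $w_p=n^{1/p}W_p$, which is the $\ell_p$ cost of an optimal matching. For a signed measure $\sigma$ of mass zero, let $\|\sigma\|$ be the supremum of $\int g\,d\sigma$ over 1-Lipschitz $g$. Then $\|\mu-\nu\|=w_1(\mu,\nu)$.

Set $\Delta(\mu)=\Phi\mu-\mu$. Its positive and negative parts each have mass at most $m$. An atom of $\Delta(\mu)^-$ is a *source*. A point of $\mu$ is *lost* if it is not in $\operatorname{supp}\Phi\mu$. At most $m$ points are lost, and by continuity a lost point stays lost under small perturbations of $\mu$. A *disc* is a relatively open two-dimensional disc contained in $\mathcal Z$.

**Lemma 6 (Crowds Are Retained).** *Fix $n-s$ points and a disc $V$. Suppose that at most $j$ of the other $s$ points are lost, however they are placed in $V$. Let $\mu$ be a placement with $t$ of them at one location $A$, where $t$ is a sum of prime powers that each exceed $j$. Then $\Phi\mu(A)\ge t$.*

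*Proof.* First let $t=q$ be a prime power. Let these $q$ points range over distinct positions $z_1,\dots,z_q$ in a small subdisc around $A$, and call the resulting sample $\mu_z$. The map

$$z\mapsto\big(\operatorname{dist}(z_i,\operatorname{supp}\Phi\mu_z)\big)_{i\le q}$$

is continuous and equivariant. By the equalization theorem, its coordinates agree at some $z$. At most $j<q$ of them are positive, so all vanish, and $\Phi\mu_z\ge\sum_i\delta_{z_i}$. Now shrink the subdisc to $A$ and pass to the limit.

For a sum of prime powers, place the groups at distinct locations in $V$, apply the first case to each group, and let the locations tend to $A$. ∎

**Lemma 7 (Sources Are Not Crowded).** *For every sample $\nu$, with $k_a=\Delta(\nu)^-(a)$,*

$$\sum_{\text{sources }a}\min\{\nu(a),\,k_a/\varepsilon\}\le2m .$$

*Proof.* Surround the points $a\in\operatorname{supp}\nu\cup\operatorname{supp}\Phi\nu$ by balls $U_a$ of radius $\rho$ whose mutual distances exceed $2\rho$. On the open set $O=\{\mu:w_p(\mu,\nu)<\rho/L\}$, we have $\Phi\mu(U_a)=\Phi\nu(a)$ for all $a$.

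We perturb the sources one at a time, staying in $O$, so that source $a$ yields at least $\frac12\min\{\nu(a),k_a/\varepsilon\}$ lost points. The final sample has at most $m$ lost points, so this proves the lemma.

Let $a$ be the next source, and put $s=\nu(a)$ and $k=k_a$. Choose a disc $V\subset U_a$ so close to $a$ that every placement of these $s$ points in $V$ stays in $O$ and preserves the lost points produced so far. Let $j$ be the largest number of the $s$ points that are lost in any such placement. The output has only $s-k$ points in $U_a$, so a placement at distinct positions shows that $j\ge1$.

Let $q$ be the power of two in $(j,2j]$. If $q>s$, then $2j>s$, which suffices.

Otherwise write $s=bq+r$ with $b\ge1$ and $0\le r<q$, and take distinct $A,B\in V$. Let $\mu_1$ have $bq$ of the points at $A$ and $r$ at $B$. Lemma 6 gives $\Phi\mu_1(A)\ge bq$. Hence $r\ge k$, and at most $r-k$ points of $\Phi\mu_1$ are strictly closer to $B$ than $A$ is.

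Obtain $\mu_2$ by moving $q-r$ points from $A$ to $B$. Lemma 6 gives $\Phi\mu_2(B)\ge q$. Therefore

$$(q-r+k)\,|A-B|^p\le w_p^p(\Phi\mu_1,\Phi\mu_2)\le L^p(q-r)\,|A-B|^p,$$

so $k\le\varepsilon^pq\le2\varepsilon j$.

In both cases $j\ge\frac12\min\{s,k/\varepsilon\}$. Fix a placement with $j$ lost points and continue with the next source. ∎

**Lemma 8 (Moving Untouched Points).** *Let $z_1,\dots,z_{2m}$ be points of $\nu$. Let $e_1,\dots,e_{2m}$ be distinct unit vectors with $z_j+te_j\in\mathcal Z$ for small $t\ge0$. Write $\nu_t$ for $\nu$ with each $z_j$ moved to $z_j+t_je_j$. For all small $h>0$, some $t$ in*

$$K=\Big\{t\in[0,h]^{2m}:\textstyle\sum_jt_j=mh\Big\}$$

*satisfies $\|\Delta(\nu_t)-\Delta(\nu)\|\le\varepsilon mh$.*

*Proof.* Let $c_j(t)=\operatorname{dist}(z_j+t_je_j,\operatorname{supp}\Phi\nu_t)$. By Brouwer's theorem, the map sending $t$ to the projection of $t-c(t)$ onto $K$ has a fixed point $t$. It satisfies $\langle c(t),t\rangle\le\langle c(t),t'\rangle$ for all $t'\in K$. At least $m$ coordinates of $c(t)$ vanish, so the right side can be made zero. Thus every *moved* point, meaning one with $t_j>0$, belongs to $\operatorname{supp}\Phi\nu_t$.

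Let $S=\operatorname{supp}\nu\cup\operatorname{supp}\Phi\nu$. Take $h$ so small that $(1+Lm^{1/p})h$ is less than every distance between distinct points of $S$. The moved points are then distinct and lie outside $S$.

An optimal matching of $\Phi\nu$ with $\Phi\nu_t$ displaces each point by at most $Lm^{1/p}h$. It therefore pairs an output at a moved point $z_j+t_je_j$ with an output at $z_j$. Remove one such pair for each moved point, and call the remaining pairs $(a_i,a_i')$. Then

$$\Delta(\nu_t)-\Delta(\nu)=\sum_i(\delta_{a_i'}-\delta_{a_i}),\qquad \sum_i|a_i'-a_i|^p\le(L^p-1)\sum_jt_j^p\le\varepsilon^pmh^p .$$

Each $a_i'\ne a_i$ lies outside $S$, where $\nu_t$ has only the moved points. These $a_i'$ therefore all count toward $\Delta(\nu_t)^+$, so there are at most $m$ of them. Hölder's inequality gives $\sum_i|a_i'-a_i|\le\varepsilon mh$. ∎

*Proof of (2).* Rescale so that $D=1$. Let $\mathcal G$ be the set of 1-Lipschitz functions from $\mathcal Z$ to $[0,1]$. Fix a sample $\mu$, a function $\phi\in\mathcal G$ and a number $\lambda>5\varepsilon$. We show that

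$$\int\phi\,d\Delta(\mu)\ge-10\lambda m. \tag{3}$$

Minimizing over $\phi$ and letting $\lambda\downarrow5\varepsilon$ then gives $\|\Delta(\mu)\|\le50\varepsilon m$, which is (2). Suppose that (3) fails.

**(A) A minimization problem.** Designate $5m$ points of $\mu$ as *spares*. Let $\mu_z$ be $\mu$ with the spares placed at $z\in\mathcal Z^{5m}$, and define

$$J(z)=\max_{g\in\mathcal G}\Big\{\int g\phi\,d\Delta(\mu_z)+\lambda\sum_jg(z_j)\Big\}+3\,\|\Delta(\mu_z)-\Delta(\mu)\| .$$

Each product $g\phi$ is 2-Lipschitz, so $J$ is continuous. Let $z$ minimize $J$, and put

$$\nu=\mu_z,\qquad E=\|\Delta(\nu)-\Delta(\mu)\|,\qquad M=\max_{g\in\mathcal G}\int g\phi\,d\Delta(\mu).$$

Comparison with the original positions of the spares gives $M-2E+3E\le J(z)\le M+5\lambda m$. Hence $E\le5\lambda m$. Since (3) fails,

$$\int\phi\,d\Delta(\nu)+5\lambda m<0. \tag{4}$$

**(B) A transport problem.** Regard $\sigma=\phi\,\Delta(\nu)^++\lambda\sum_j\delta_{z_j}$ as supply and $\omega=\phi\,\Delta(\nu)^-$ as capacity. By (4), capacity exceeds supply. Let $\mathrm{OPT}$ be the least Euclidean cost of shipping all the supply without exceeding any capacity.

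We claim that the first term of $J(z)$ equals $\mathrm{OPT}$. For $g\in\mathcal G$, the integral $\int g\,d(\sigma-\omega)$ is at most the cost of any feasible plan, because $g$ is nonnegative and 1-Lipschitz. Conversely, linear programming duality gives prices $\pi_a\ge0$ on the atoms of $\omega$ such that

$$\mathrm{OPT}=\int g\,d\sigma-\sum_a\pi_a\,\omega(a),\qquad g=\min_a\big(|\cdot-a|+\pi_a\big).$$

Since capacity exceeds supply, optimal prices have $\min_a\pi_a=0$. So $g\in\mathcal G$. As $g(a)\le\pi_a$, we get $\int g\,d(\sigma-\omega)\ge\mathrm{OPT}$, which proves the claim.

**(C) Many spares are away from their destinations.** Treat each spare as a separate supply node, and take an optimal plan of minimal support. Its bipartite support graph is a forest, since flow could otherwise be shifted around a cycle until an edge vanished.

There are at most $m$ destinations. If $r$ spares are split between destinations, they span at least $2r$ edges on at most $r+m$ vertices, so $r<m$. Every other spare $j$ is shipped whole to one source $a_j$ of $\nu$.

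At a source $a$, the number of unsplit spares with $z_j=a_j=a$ is at most $\nu(a)$. By the capacity constraint, it is also at most $k_a/\lambda\le k_a/\varepsilon$. By Lemma 7 there are at most $2m$ such spares in total. Hence we can choose $2m$ unsplit spares with $z_j\ne a_j$.

**(D) Descent.** Fix $\vartheta<1$ with $\vartheta\lambda>5\varepsilon$. Because $\mathcal Z$ is convex and $d\ge2$, we can give these $2m$ spares distinct directions $e_j$ that point into $\mathcal Z$ and almost toward $a_j$. We choose them so that, for small $t\ge0$,

$$|z_j+te_j-a_j|\le|z_j-a_j|-\vartheta t.$$

Move the spares as in Lemma 8. If $\Delta$ is held fixed, the same shipping plan shows that the first term of $J$ falls by at least $\vartheta\lambda mh$. The change in $\Delta$ adds at most $2\varepsilon mh$ to the first term and $3\varepsilon mh$ to the second. So $J$ strictly decreases, which contradicts minimality. ∎

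*Proof of the converse.* Let $\beta=(m+1)/n$, and let $b(P)$ be the mean of the upper $\beta$-tail of the labels under $P$. Put $c(P)=1-\varepsilon(1-b(P))$, so that $c(P)\ge b(P)$. Let $\Phi$ replace each label $y$ by $\min\{y,c(P)\}$. This changes mass at most $\beta$ in general, and at most $m$ points of an $n$-point sample.

By Hölder's inequality for quantile functions, $|c(P)-c(Q)|^p\le\varepsilon^pW_p^p(P,Q)/\beta$. Suppose $c(P)\le c(Q)$, and couple $z\sim P$ and $z'\sim Q$ optimally. Since $p\le2$, the $p$-th power of the distance between their images is at most

$$|z-z'|^p+|c(P)-c(Q)|^p\,\mathbf 1\{y>c(P)\}.$$

Taking expectations shows that $\Phi$ is $L$-Lipschitz. On a sample with $\lceil m/2\rceil$ labels equal to $1$ and the rest $0$, we have $b\le1/2$. The mean label therefore falls by at least $\varepsilon m/(4n)$. ∎

**Remark (Hard Labels).** Let $\mathcal Z=\mathcal X\times\{0,1\}$, where $\mathcal X$ is compact and convex, of dimension at least two and diameter at most one. Then (2) holds with constant $100$ for samples with at least $5m$ points in each class.

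Indeed, Lemmas 6–8 are local and remain valid. Without rescaling, the proof of (3) applies to any $\phi\in\mathcal G$ supported on one class: take the spares from that class and truncate the dual function in (B) at $1$. Finally, for any 1-Lipschitz $f:\mathcal Z\to[0,D]$, the function $f/D$ is a sum of two such $\phi$.

### A.3 Proof of Corollary 3 (Anytime-Valid Bounds)

Theorem 2, the counting bound and the triangle inequality give $W_1(\mathbb P,\hat{\mathbb P}_T)\le B_T$. The first claim follows by Kantorovich–Rubinstein duality.

The second is a standard strong convexity argument. Let $\theta^*$ minimize the population risk, and put $r=|\hat\theta_T-\theta^*|$. The function $\ell(\hat\theta_T,\cdot)-\ell(\theta^*,\cdot)$ is $\kappa r$-Lipschitz, and its mean under $\hat{\mathbb P}_T$ is at most $-\gamma r^2/2$. Its mean under $\mathbb P$ is therefore at most $\kappa rB_T-\gamma r^2/2\le\kappa^2B_T^2/(2\gamma)$. ∎

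### A.4 Proof of Theorem 4 (Lower Bound for Batches)

**(A) Law and loss.** Under $\mathbb P$, let $x$ be uniform on $[0,1]^{d-1}$ and let $y=0$. Take $\ell(\theta,x,y)=\theta^2/2-\theta(1+y)$ for $\theta\in[1,2]$. A sample with mean label $\bar y$ has $\hat\theta=1+\bar y$. Its gap is $(1+\bar y)\bar y\ge\bar y$ and its excess risk is $\bar y^2/2$. It therefore suffices to raise $\bar y$.

Call an initial sample *good* if its first covariates are pairwise at least $n^{-3}$ apart. This has probability at least $1-1/n$. Rank its points by decreasing first covariate.

**(B) A plan.** Set

$$\alpha=\frac{L-1}{16},\quad k=\Big\lfloor\frac{m+1}3\Big\rfloor\in\Big[\frac m4,\frac m2\Big],\quad N=\Big\lfloor \frac nk\Big\rfloor,\quad H=\Big\lceil\frac{\log(n^4/\alpha^2)}{\log(1+\alpha)}\Big\rceil .$$

Let $u_t=c(1+\alpha)^{-|t-H|}$ for $0\le t<2H$ and $u_t=0$ for all other integers $t$, where $c$ makes the sum equal to $1$. Then $\alpha/(2+\alpha)\le c\le1$ and $\eta:=u_0\le\alpha^2n^{-4}$. Put $g_t=\sum_{s<t}u_s$. Summing geometric series gives, for $0\le t<2H$,

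$$u_t=h(g_t)+\eta,\qquad h(y)=\min\Big\{\alpha y,\ \frac{\alpha(1-y)}{1+\alpha}\Big\}. \tag{5}$$

Divide the first $Nk$ ranks into batches $j=0,\dots,N-1$ of size $k$. In the *planned sample* at time $t\le NH$, batch $j$ has label $g_{t-jH}$ and the remaining points have label $0$. Batch $j$ is *active* when $0\le t-jH<2H$. At most two batches are active at any time.

**(C) The sample reveals which points are active.** Consider all pairs $(z,P)$ in which $P$ is the planned sample of a good initial sample at a time $t<NH$, and $z$ is one of its points. We claim that an active pair $(z,P)$ and an inactive pair $(z',P')$ satisfy

$$|z-z'|+nW_1(P,P')\ge\alpha n^{-3}. \tag{6}$$

The $i$-th largest first covariates of $P$ and $P'$ differ by at most $nW_1(P,P')$. So goodness gives (6) when $z$ and $z'$ have different ranks.

If they have the same rank, then the batch of that rank is switched on or off between the two times. In the step where this happens, a neighboring batch rises by $u_{H-1}\ge\alpha/3$. The planned sum of labels depends only on the time and is nondecreasing. Hence $nW_1(P,P')\ge\alpha/3$, which proves (6).

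For an arbitrary point $z$ and law $P$, let $\delta(z,P)$ be the distance from $(z,P)$ to the active pairs, in the metric on the left of (6). Define

$$f_P(z)=h(y)+\eta\,\big(1-n^3\delta(z,P)/\alpha\big)_+ .$$

By (5) and (6), $f_P$ equals the planned increment at every point of a planned sample before time $NH$. By the bound on $\eta$,

$$|f_P(z)-f_Q(z')|\le2\alpha|z-z'|+\alpha W_1(P,Q). \tag{7}$$

**(D) Enforcing the budget.** Let $\beta=(m+1)/n$, so that $\beta\le1/2$. Let $q(P)$ be the average over $[2k/n,\beta]$ of the decreasing rearrangement of $f_P$ under $P$. Put $v_P=(f_P-q(P))_+$, and let $\Phi(P)$ be the image of $P$ under

$$(x,y)\mapsto\big(x,\ \min\{1,\,y+v_P(x,y)\}\big). \tag{8}$$

We always have $P(v_P>0)\le\beta$. On an $n$-point sample, $q(P)$ is at least the $(m+1)$-th largest value of $f_P$, so Condition 2 holds. On a planned sample, at most $2k$ values are positive, so $q(P)=0$ and $\Phi$ follows the plan.

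Write $W=W_p(P,Q)$. The averaging interval has length at least $\beta/3$, and rearrangement does not increase $L^p$ distances. So (7) and Hölder's inequality give

$$|q(P)-q(Q)|\le\alpha W+2\alpha(3/\beta)^{1/p}W.$$

Under an optimal coupling $(Z,Z')$, both $v_P(Z)$ and $v_Q(Z')$ vanish outside an event of probability at most $2\beta$. Therefore

$$\|v_P(Z)-v_Q(Z')\|_p\le2\alpha W+(2\beta)^{1/p}\big(2\alpha+2\alpha(3/\beta)^{1/p}\big)W\le16\alpha W .$$

Thus $\Phi$ is $L$-Lipschitz for every $p$.

**(E) Conclusion.** Labels never decrease. Starting from a good sample, at least $\min\{\lfloor T/H\rfloor,N\}-1$ batches have label $1$ at time $T$. For $T\ge2H$ we have $\lfloor T/H\rfloor-1\ge T/(3H)$. Also $(N-1)k/n\ge1-m/n\ge4/5$. Hence $\bar y\ge b_T$. ∎

### A.5 Proof of Theorem 5 (Exact Rate for Single Replacements)

Here $p=m=1$ and $\varepsilon=L-1$. If $\Delta(\mu)=\delta_b-\delta_a\ne0$, we say that $\Phi$ *moves $a$ by* $|b-a|$. The pair $(a,b)$ depends continuously on $\mu$ wherever $\Delta(\mu)\ne0$.

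A moved point has multiplicity one. This follows from Lemma 6 with $j=1$, because every integer above one is a sum of twos and threes. Locations on the boundary of $\mathcal Z$ are covered by passing to the limit.

**Lemma 9 (Isolation and Persistence).** *Suppose $\Phi$ moves $a$ by $u$.*

*(i) Every other point of the sample is at distance at least $u/\varepsilon$ from $a$.*

*(ii) If one other point is displaced by less than $u/\varepsilon$, then $\Phi$ still moves $a$.*

*Proof.* Slide the other point $z(s)$ at unit speed along a segment of length $l<u/\varepsilon$, giving samples $\mu_s$. Let $I$ be the set of $s\in[0,l]$ at which $\Phi$ moves $a$, say to $b(s)$. This set is relatively open, by continuity and because moved points have multiplicity one.

On $I$, the output is $\delta_{z(s)}+\delta_{b(s)}$ plus a fixed measure. For $s\in I$ and $s'$ close enough to $s$,

$$w_1(\Phi\mu_s,\Phi\mu_{s'})=|s-s'|+|b(s)-b(s')| .$$

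Indeed, the crosswise matching costs more if $b(s)\ne z(s)$ and the same if $b(s)=z(s)$. So $b$ is $\varepsilon$-Lipschitz on the component of $I$ containing $0$. There $|b(s)-a|\ge u-\varepsilon l>0$, so this component is also closed and equals $[0,l]$. This proves (ii).

If (i) failed, we could slide another point onto $a$ and obtain a moved point of multiplicity two. ∎

**(A) The first upper bound.** Divide $\mathcal Z$ into at most $2^d\sqrt n$ cubes of diameter at most $\rho=Dn^{-1/(2d)}$. Pair the initial points within cubes, leaving at most one unpaired point per cube. Follow the individual points through time.

By Lemma 9(i), each move of a paired point has length at most $\varepsilon$ times the distance to its partner. So if the two members of a pair make $j$ moves altogether, their total displacement is at most $\min\{2D,\rho(L^j-1)\}$. By convexity of $j\mapsto L^j$, this is at most $2Dj/j^*$, where

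$$j^*=\log_L(1+2D/\rho)\ge\frac{\log n}{2d\varepsilon}.$$

Summing over pairs and adding the unpaired points gives

$$W_1(\hat{\mathbb P}_0,\hat{\mathbb P}_T)\le\frac{2^dD}{\sqrt n}+\frac{4dD\,\varepsilon T}{n\log n}. \tag{9}$$

**(B) The second upper bound.** A *run* is a maximal sequence of consecutive steps, among the first $T$, that move the same point. Consider a run other than the first, which takes its point through $z_0,\dots,z_l$. The preceding step moved another point from $a$ to $b$, and $u=|b-a|\le\varepsilon D$ by Lemma 9(i).

We claim that $|z_i-z_0|<u/\varepsilon$ implies $|z_{i+1}-z_i|\le\varepsilon u$. Suppose not, and consider the sample with these two points at $a$ and $z_i$. Lemma 9(ii), applied at the step before the run, says that $\Phi$ moves the first point. Applied at the step from $z_i$ to $z_{i+1}$, it says that $\Phi$ moves the second. This is impossible, because only one point moves and it has multiplicity one.

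If $l\le\varepsilon^{-2}$, induction now gives $|z_l-z_0|\le l\varepsilon u\le l\varepsilon^2D$. For longer runs, $|z_l-z_0|\le D\le l\varepsilon^2D$ holds trivially. Summing over runs gives

$$W_1(\hat{\mathbb P}_0,\hat{\mathbb P}_T)\le D(1+\varepsilon^2T)/n. \tag{10}$$

The gap is at most $W_1(\mathbb P,\hat{\mathbb P}_T)\le D$, and $\min\{\varepsilon/\log n,\varepsilon^2\}\le2/H_1$. So (9), (10) and the Fournier–Guillin bound prove the upper estimate on $G$.

**(C) The lower bound $n^{-1/d}$.** Let $\Phi$ be the identity and $\mathbb P$ uniform. Take $\theta\in\mathcal Z^n$ and $\ell(\theta,z)=\min_i|z-\theta_i|$. The training error is zero. Any $n$ balls of radius $r=\frac12(2n)^{-1/d}$ cover at most half of the cube, so the risk is at least $r/2$.

**(D) A plan for single replacements.** Use the law, ranks and good samples of A.4, and half of its loss. Put $\alpha=\varepsilon/9$, $\zeta=1+\alpha/8$ and $K=\lceil12/\alpha^2\rceil$. Let $I$ and $J$ be the least integers with $\zeta^I\ge2/\alpha$ and $\zeta^J\ge8n^3/\alpha$.

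Define increments $u_0,\dots,u_{R-1}$ with sum $1$ as follows:

- The first $K$ all equal some $\eta_0$.
- Each of the next $I+J$ is $\zeta$ times its predecessor.
- Each of the last $J$ is its predecessor divided by $\zeta$.

Then $R=K+I+2J=O(H_1)$. The last increment $\eta$ satisfies

$$2\eta_0/\alpha\le\eta\le4\eta_0/\alpha,\qquad \eta\le\alpha/(8n^3).$$

Put $g_t=\sum_{s<t}u_s$. Since $|u_{t+1}-u_t|\le\alpha u_t/8$, we have

$$|u_s-u_t|\le\frac\alpha8|g_s-g_t|,\qquad \frac{u_t}\alpha\le\frac\eta\alpha+\frac18\min\{g_t,1-g_t\}. \tag{11}$$

In round $i=1,\dots,n$, the plan raises the label of the point of rank $i$ through $g_0=0,g_1,\dots,g_R=1$. A *planned move* $(z^\circ,P^\circ,u)$ records the point, the sample and the increment at one step of the plan, for some good initial sample. Define $\Phi$ by (8), now with

$$v_P(z)=\sup_{(z^\circ,P^\circ,u)}\Big(u-\alpha|z-z^\circ|-\alpha nW_1(P,P^\circ)-2(y-y^\circ)_+\Big)_+ .$$

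A planned move *fires* at $(z,P)$ if its term is positive.

**(E) Where moves can fire.** Suppose a move of round $i$ fires at $(z,P)$. Let $\Lambda=n^{-3}+\min\{y^\circ,1-y^\circ\}$. By (11),

$$|z-z^\circ|+nW_1(P,P^\circ)<u/\alpha\le\Lambda/8\le1/8. \tag{12}$$

Give each point the 2-Lipschitz score $s=x_1+y$. In $P^\circ$, there are $i-1$ scores at least $\Lambda$ above $s(z^\circ)$ and $n-i$ scores at least $\Lambda$ below it. Also $|s(z)-s(z^\circ)|<\Lambda/4$. Mass from those $n-1$ points must travel at least $3\Lambda/8$ to reach the level $s(z)$, so by (12) less than $1/(3n)$ of it does. Hence

$$nP\big(s>s(z)\big)>i-\tfrac43,\qquad nP\big(s<s(z)\big)>n-i-\tfrac13. \tag{13}$$

For fixed $i$, the points $z$ satisfying (13) have $P$-mass at most $5/(3n)$. Moreover, (12) gives

$$\Big|\,n\int y\,dP-(i-1+y^\circ)\Big|<u/\alpha\le1/8. \tag{14}$$

So for a given $P$, at most two rounds can fire, and they are consecutive. Thus $P(v_P>0)\le4/n$ for every law $P$.

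**(F) The budget.** On an $n$-point sample, (13) shows that round $i$ can fire only at the unique point with the $i$-th largest score. Suppose two points are changed. They must be fired by moves $(z^\circ,P^\circ,u)$ and $(z^\bullet,P^\bullet,u')$ of rounds $i$ and $i+1$.

Put $\xi=(1-y^\circ)+y^\bullet$. By (14) and (11),

$$\xi<(u+u')/\alpha\le2\eta/\alpha+\xi/8.$$

Hence $\xi<3\eta/\alpha\le K\eta_0=g_K$, which forces $u'=\eta_0$. Then $nW_1(P,P^\bullet)<\eta_0/\alpha\le\eta/2$. So every label of $P$ is within $\eta/2$ of $0$, $y^\bullet$ or $1$. In particular, no label lies in $(1/2,\,1-\eta/2)$.

But the point fired by the first move has label $y>y^\circ-1/8>1/2$. Firing also requires $y<y^\circ+u/2$. This number is the midpoint of one of the intervals $[g_t,g_{t+1}]$, so it is at most $1-\eta/2$. The contradiction proves Condition 2.

**(G) The Lipschitz constant.** The functions $y\mapsto y$ and $y\mapsto y-2(y-y^\circ)_+$ are 1-Lipschitz. Taking suprema gives

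$$\big|y+v_P(z)-y'-v_Q(z')\big|\le|y-y'|+\alpha|z-z'|+\alpha nW_1(P,Q).$$

The last term can be dropped unless $v_P(z)>0$ or $v_Q(z')>0$. By (E), this event has probability at most $8/n$ under any coupling. Therefore

$$W_1(\Phi P,\Phi Q)\le(1+9\alpha)\,W_1(P,Q)=L\,W_1(P,Q).$$

**(H) Conclusion.** At a planned move, its own term equals $u$, and by (11) no other term is larger. By (F), no other point changes. So $\Phi$ follows the plan from every good sample, and $\bar y\ge\min\{1,\lfloor T/R\rfloor/n\}$ at time $T$.

The gap is nonnegative on all samples. Its expectation is therefore at least a constant times $\min\{1,T/(nH_1)\}$ when $T\ge R$. When $T<R$, that quantity is $O(1/n)$ and is covered by (C). Taking the larger of the two lower bounds completes the proof. ∎
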